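# Gaussian Process-Based Closed-Loop Learning with Error Bounds Independent of the Information Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

When a learned model runs in a feedback loop, its errors influence where data is collected and where predictions are needed. The general error bounds for Gaussian process regression that remain valid in this situation exceed the open-loop bounds by the square root of the information gain. This loss is known to be unavoidable for the posterior mean. We show that a different predictor avoids it for every kernel. The predictor couples logarithmically many experts in a chain. Its error is at most a polylogarithmic multiple of the posterior standard deviation, even if the inputs depend arbitrarily on the unknown function and on all earlier predictions. As a consequence, the number of measurements needed for safe event-triggered learning is linear instead of quadratic in the information gain. We prove that this number is optimal up to logarithms for linear and Matérn kernels, and that no learner attains it in general if the raw measurements can influence the inputs.

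## 1. Introduction

Safety guarantees for learning controllers rest on bounds for the prediction error. Lederer et al. (2021) develop a tree of Gaussian process (GP) models that provides such bounds in real time, and they trigger a measurement whenever the bound is too large. The width of the bound therefore determines how much data is needed for safety.

For a function of RKHS norm at most $B$ and inputs fixed in advance, the error of the posterior mean is at most $B+\mathcal O(\sqrt{\log(1/\delta)})$ posterior standard deviations with probability $1-\delta$. In a closed loop, the inputs depend on earlier noise, and the available factor is

$$B+\mathcal O\big(\sqrt{\gamma_N+\log(1/\delta)}\big). \tag{1}$$

Here $\gamma_N$ is the maximal information gain of $N$ measurements, which can grow polynomially in $N$. Vakili et al. (2021c) asked whether $\sqrt{\gamma_N}$ can be replaced by a polylogarithmic term. For the posterior mean, the answer is negative (Lattimore, 2023; Hu & Simchi-Levi, 2026).

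These lower bounds use inputs that react to the measured values. In a control loop, however, sensor noise reaches the plant only through the predictions, and the learner decides what to predict. We use this freedom to construct a predictor for which, under Gaussian noise, the factor (1) at the $t$-th prediction becomes

$$B+\mathcal O\Big(\log^{3/2}(N)\sqrt{\log(t\log(N)/\delta)}\Big). \tag{2}$$

The constant in (2) is absolute. It does not depend on the kernel, the input dimension or the feedback law. The result follows from a general theorem that transfers open-loop error bounds of linear predictors to the closed loop.

Section 2 formalizes the problem. Section 3 presents the predictor and its error bounds, and Section 4 applies them to event-triggered learning and control. Related work and proofs are given in Appendices A and B.

## 2. Problem Setting

Let $k$ be a kernel on a set $\mathbb X$ with $k(x,x)\le1$, and let $\|\cdot\|_k$ be the norm of its reproducing kernel Hilbert space (RKHS). A learner interacts with a *loop*, which comprises the plant, the controller and the sampling rule. Each step is of one of two types.

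- In a *measurement* at $x$, the learner receives $y=f(x)+\epsilon$.
- In a *query* at $x_t$, the learner publishes a prediction $\hat\mu_t$ of $f(x_t)$.

There are at most $N$ measurements, where $N$ is known. The number of queries is unlimited.

**Assumption 2.1.** *The unknown function satisfies $\|f\|_k\le B$.*

**Assumption 2.2.** *Given the past, the noise has a law that depends only on the measured input, and it is $R$-sub-Gaussian, i.e., $\mathbb E[e^{\lambda\epsilon}]\le e^{\lambda^2R^2/2}$ for all $\lambda\in\mathbb R$.*

We speak of *Gaussian noise* if this law is $\mathcal N(0,R^2)$. The constant $R>0$ is known.

**Assumption 2.3.** *The type and the input of each step are measurable functions of the previously published predictions and of a random seed $\omega$. The seed is independent of the noise and of the learner's private randomness.*

These functions may depend on $f$ and need not be known to the learner. The loop can thus compute all past prediction errors and steer towards inputs where it expects the next error to be large. The assumption holds for a plant with exactly observed states and noisy training targets, as in Lederer et al. (2021). It excludes noise in the targets that also drives the plant directly.

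For a data set $\mathbb D$ with kernel matrix $K$ and target vector $y$, the GP posterior mean is $\langle w_{\mathbb D}(x),y\rangle$, where

$$w_{\mathbb D}(x)=(K+R^2I)^{-1}k_{\mathbb D}(x),\qquad \sigma^2_{\mathbb D}(x)=k(x,x)-\langle w_{\mathbb D}(x),k_{\mathbb D}(x)\rangle .$$

The maximal information gain $\gamma_N$ is the supremum of $\frac12\log\det(I+K/R^2)$ over all choices of $N$ inputs.

Assumption 2.3 does not improve the bound for the posterior mean, since its values before and after a measurement reveal the measured target. Hence, the lower bound of Hu & Simchi-Levi (2026) still applies to it, and a new predictor is needed.

## 3. Closed-Loop Learning with Chains of Experts

Throughout, we fix $\delta\in(0,1)$ and set

$$L=\lceil\log_2N\rceil+2,\qquad \ell_t=\log(20Lt^2/\delta),\qquad \beta_t=20\ell_t .$$

### 3.1. Aggregation along a Chain

We first consider $L$ arbitrary experts that are linear in their training targets and have independent noise. A quantity is called *visible* if it is a measurable function of $\omega$ and the previously published predictions. Visible quantities may depend on $f$.

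**Assumption 3.1.** *Let $U_{i,j}$, $i\le N$, $j\le L$, be independent uniform random variables that are independent of $\omega$. At measurement $i$, the noise of expert $j$ is $\xi_{i,j}=g_{i,j}(U_{i,j})$, where the function $g_{i,j}$ is visible and yields an $\bar R$-sub-Gaussian law. For measurements that never occur, $\xi_{i,j}=0$. At query $t$, expert $j$ predicts*

$$r_{t,j}=a_t+b_{t,j}+\langle w_{t,j},\xi_j\rangle,\qquad \xi_j=(\xi_{i,j})_{i\le N}.$$

*The target $a_t$, the bias $b_{t,j}$, the weights $w_{t,j}\in\mathbb R^N$ and a tolerance $\eta_t$ are visible. The weights are supported on past measurements, and for every possible sequence of published predictions*

$$|b_{t,j}|\le\eta_t,\qquad \sqrt{\beta_t}\,\bar R\,\|w_{t,j}\|\le\eta_t . \tag{3}$$

*The learner knows $r_{t,j}$, $w_{t,j}$ and $\eta_t$.*

By (3), $2\eta_t$ would be an error bound for every expert in the absence of feedback.

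We connect experts $j$ and $j+1$ by *link* $j$, which stores a correction vector $c_j\in\mathbb R^{2N}$. All correction vectors are initially zero.

**Algorithm 1** (prediction at query $t$, with $\kappa_t=\beta_t\bar R^2/2$).

1. For $j=1,\dots,L-1$, define
$$v_{t,j}=\frac{(w_{t,j},-w_{t,j+1})}{\eta_t},\qquad D_{t,j}=\frac{r_{t,j}-r_{t,j+1}}{\eta_t}+\langle v_{t,j},c_j\rangle .$$
2. For each $j$, while $|D_{t,j}|>3$, perform the *correction* $c_j\leftarrow c_j-\operatorname{sign}(D_{t,j})\kappa_tv_{t,j}$ and recompute $D_{t,j}$.
3. Publish
$$\hat\mu_t=r_{t,1}+\eta_t\sum_{j=1}^{L-1}\langle v_{t,j},c_j\rangle . \tag{4}$$

If $\eta_t=0$, the links are skipped and the exact value $r_{t,1}=a_t$ is published.

Only the first expert enters (4) directly. The loop learns about the noise of the others solely through the times and signs of corrections. We will show that provoking a correction requires more knowledge about the noise than a correction reveals. The activity therefore halves from each link to the next, and the last expert is never exposed.

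**Theorem 3.1.** *Under Assumption 3.1, Algorithm 1 satisfies*

$$P\big(|\hat\mu_t-a_t|\le3L\eta_t\ \text{ for all } t\big)\ge1-\delta .$$

*Given the expert predictions and weights, query $t$ requires $\mathcal O(L+\sum_j\|w_{t,j}\|_0)$ arithmetic operations, where $\|\cdot\|_0$ counts nonzero entries.*

### 3.2. Error Bounds for Gaussian Noise

With Gaussian noise, all experts can use all data. For each target $y$, the learner privately draws independent $z_1,\dots,z_L\sim\mathcal N(0,LR^2)$ and gives expert $j$ the target

$$y^{(j)}=y+z_j-\frac1L\sum_{i=1}^Lz_i . \tag{5}$$

Each expert applies the same distributed GP to its own targets. By a distributed GP we mean a convex combination, with coefficients $p_m(x)$, of posterior means on data sets $\mathbb D_m$. The coefficients and the assignment of data may depend on the inputs and on independent randomness, but not on the targets. The *width* of the model is

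$$s(x)=\sum_mp_m(x)\sigma_{\mathbb D_m}(x).$$

This covers exact GP regression, for which $s$ is the posterior standard deviation, and the trees of Lederer et al. (2021). Widths are always evaluated with the data available at the current step.

**Theorem 3.2.** *Let Assumptions 2.1 and 2.3 hold, and let the noise be Gaussian. Run Algorithm 1 with $\bar R=\sqrt LR$ and $\eta_t=\sqrt{L\beta_t}\,s(x_t)$. Then*

$$P\big(|f(x_t)-\hat\mu_t|\le\rho_t\,s(x_t)\ \text{ for all }t\big)\ge1-\delta \tag{6}$$

*holds with $\rho_t=B+3L^{3/2}\sqrt{\beta_t}$.*

Computing the weights of a GP has the same complexity as computing its variance. The chain thus increases the cost of predictions and updates by at most a factor $\mathcal O(\log N)$, and polylogarithmic complexity guarantees are preserved.

### 3.3. Error Bounds for Sub-Gaussian Noise

For other noise distributions, (5) does not produce independent targets. We then let expert $j$ be an exact GP on its own data set $\mathbb D_j$. Each measurement is assigned to one expert with the largest posterior variance at the measured input, with ties broken by index. The width is $s(x)=\max_j\sigma_{\mathbb D_j}(x)$.

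**Theorem 3.3.** *Let Assumptions 2.1–2.3 hold. Run Algorithm 1 with $\bar R=R$ and $\eta_t=\max\{B,\sqrt{\beta_t}\}\,s(x_t)$. Then (6) holds with $\rho_t=3L\max\{B,\sqrt{\beta_t}\}$.*

In the remainder, a *chained GP* is either the predictor of Theorem 3.2 built from exact GPs, in which case we set $q=1$, or the predictor of Theorem 3.3, in which case we set $q=L$. In both cases, $q\rho_t^2=\mathcal O(L^3(B^2+\ell_t))$.

### 3.4. Uniform Error Bound

Some controllers need a model on the entire domain. Take a $\tau$-net of $\mathbb X$ with $M$ points in the kernel metric $d_k(x,x')=\|k(x,\cdot)-k(x',\cdot)\|_k$. Query the whole net initially and after every measurement. Let $\hat\mu^{(n)}(x)$ be the value published after $n$ measurements at the net point closest to $x$, and let $s_n$ be the width at that time.

**Corollary 3.1.** *With $T=(N+1)M$, a chained GP satisfies*

$$P\big(|f(x)-\hat\mu^{(n)}(x)|\le\rho_T\,(s_n(x)+2\tau)\ \text{ for all }x\in\mathbb X,\ n\le N\big)\ge1-\delta .$$

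For a Hölder continuous kernel with $k(x,x)=1$ on a bounded subset of $\mathbb R^d$, we can take $\tau=R/\sqrt{R^2+N}\le s_n(x)$, such that $\log M=\mathcal O(d\log N)$. With Gaussian noise, the error is then at most

$$\mathcal O\Big(B+\log^{3/2}(N)\sqrt{d\log N+\log(1/\delta)}\Big)$$

exact posterior standard deviations, uniformly in $x$ and $n$. This is a polylogarithmic width as sought by Vakili et al. (2021c), for every sampling rule that acts on the published models.

## 4. Safe Event-Triggered Learning Control

### 4.1. Number of Events

Suppose that the loop presents $T$ inputs one after another and requires a prediction of accuracy $\varepsilon$ at each of them. Before predicting, the learner may measure repeatedly at the current input. We use the trigger

$$\text{measure at }x_t\text{ as long as }\rho_T\,s(x_t)>\varepsilon . \tag{7}$$

**Theorem 4.1.** *Let $\varepsilon\le R$, and choose $N$ such that*

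$$N\ge4qR^2\rho_T^2\,\frac{\gamma_N}{\varepsilon^2}. \tag{8}$$

*Then a chained GP with trigger (7) takes fewer than $N$ measurements. With probability at least $1-\delta$, all $T$ predictions have error at most $\varepsilon$.*

Let $B$ and $R$ be fixed, and let a tilde hide logarithmic factors, including those in $T$ and $1/\delta$. Condition (8) is met with $N=\tilde{\mathcal O}(\gamma_N/\varepsilon^2)$, whereas (1) leads to $\gamma_N^2$ in place of $\gamma_N$. In particular:

- For the linear kernel on the unit ball of $\mathbb R^d$, $\tilde{\mathcal O}(d/\varepsilon^2)$ measurements suffice.
- If $\gamma_N=\tilde{\mathcal O}(N^p)$ with $p<1$, then $\tilde{\mathcal O}(\varepsilon^{-2/(1-p)})$ measurements suffice. The same argument with (1) requires $p<1/2$ and gives the exponent $2/(1-2p)$.
- For Matérn kernels of smoothness $\nu$, where $p=d/(2\nu+d)$ (Vakili et al., 2021b), this number is $\tilde{\mathcal O}(\varepsilon^{-2-d/\nu})$.

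The next theorem shows that the rates for linear and Matérn kernels are optimal and that Assumption 2.3 cannot be dropped.

**Theorem 4.2.** *Let the noise be Gaussian. Consider any learner that takes at most $N$ measurements and, for every $f$ with $\|f\|_k\le B$ and every admissible choice of inputs, is $\varepsilon$-accurate at all $T$ inputs with probability at least $3/4$.*

*(a) Let all fixed input sequences be admissible. Suppose there are $m\le T$ inputs $z_i$ and functions $h_i$ with $\|h_i\|_k\le B$, $h_i(z_i)=3\varepsilon$ and $h_i(z_{i'})=0$ for $i'\ne i$. Then $N\ge mR^2/(9\varepsilon^2)$.*

*(b) Let $k$ be the linear kernel on the unit ball of $\mathbb R^d$, $B=1$ and $T\ge10N$. If the inputs may depend on $f$ and on the measured targets, then $N\ge R^2d^2\big((20\varepsilon)^{-2}-10\big)$.*

In (a), coordinate functions give $m=d$ for the linear kernel when $3\varepsilon\le B$. Disjoint smooth bumps of width proportional to $\varepsilon^{1/\nu}$ give $m\asymp\varepsilon^{-d/\nu}$ for Matérn kernels on a cube.

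For the linear kernel, small $\varepsilon$ and a sufficiently large horizon that is polynomial in $d/\varepsilon$, the optimal number of events is therefore as follows.

| Inputs may react to | Optimal number of events |
|---|---|
| nothing | $\tilde\Theta(d/\varepsilon^2)$ |
| all earlier predictions | $\tilde\Theta(d/\varepsilon^2)$ |
| the measured targets | $\tilde\Theta(d^2/\varepsilon^2)$ |

The upper bound in the last row follows from (1).

### 4.2. Tracking Guarantee

Consider the system

$$\dot x_1=x_2,\quad\dots,\quad\dot x_{d-1}=x_d,\quad\dot x_d=f(x)+u$$

on a compact safe set $\mathbb X\subset\mathbb R^d$, where $f$ has Lipschitz constant $L_f>0$. In this subsection, subscripts of $x$ denote coordinates and $t$ denotes continuous time. As in Lederer et al. (2021), the state is observed exactly, and $f$ can be measured repeatedly at the current state.

Let $x_{\rm ref}=(r,\dot r,\dots,r^{(d-1)})$ be a reference with bounded continuous $r^{(d)}$, and let $e=x-x_{\rm ref}$. The control law $u=r^{(d)}-\lambda^Te-\hat\mu$ yields

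$$\dot e=Ae+b\,(f(x)-\hat\mu), \tag{9}$$

where $b$ is the last unit vector and the gains $\lambda$ are chosen such that $A$ is Hurwitz. The value $\hat\mu$ is updated as follows, with $\tau=\varepsilon/L_f$.

**Algorithm 2** (executed initially and whenever the distance between the state and the active anchor reaches $\tau$).

1. If no stored anchor lies within distance $\tau/2$, store the current state as a new anchor. Apply the trigger (7) there, query the chained GP, and store the prediction.
2. Activate the closest anchor and use its stored prediction as $\hat\mu$.

**Theorem 4.3.** *Let $T$ be the maximal size of a $\tau/2$-separated subset of $\mathbb X$, and choose $\varepsilon$ and $N$ as in Theorem 4.1. Define*

$$\bar e(t)=\|\exp(At)e(0)\|+2\varepsilon\int_0^\infty\|\exp(At')b\|\,dt',$$

*and assume that the closed ball of radius $\bar e(t)$ around $x_{\rm ref}(t)$ lies in the interior of $\mathbb X$ for all $t\ge0$. Then Algorithm 2 takes fewer than $N$ measurements over the infinite horizon, and its switching times do not accumulate. With probability at least $1-\delta$, the state remains in $\mathbb X$ and $\|e(t)\|\le\bar e(t)$ for all $t\ge0$.*

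Since $\log T=\mathcal O(d\log(1/\varepsilon))$, the number of events is again linear in the information gain.

## 5. Conclusion

When measurement noise enters a loop only through the predictions, feedback increases the achievable error bounds by at most logarithmic factors, for every kernel. The constants in our bounds are large, so the improvement over (1) is asymptotic. The budget $N$ and the kernel must be fixed in advance. Whether the factor $\log^{3/2}N$ can be reduced remains open.

## A. Related Work

### A.1. Error Bounds under Adaptive Sampling

Error bounds in terms of the information gain go back to Srinivas et al. (2012). The form (1) follows from self-normalized martingale inequalities (Abbasi-Yadkori et al., 2011; Chowdhury & Gopalan, 2017), and Lederer et al. (2021, Theorem B.1) transfer a bound of this type to distributed GPs. A horizon-dependent regularization reduces the loss but leaves it polynomial (Whitehouse et al., 2023). Partitioning the domain is effective for Matérn kernels (Janz et al., 2020), but it relies on their local structure.

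Lattimore (2023) proves that the information gain is necessary in a continuous-time model. Hu & Simchi-Levi (2026) prove this for the posterior mean in discrete time, with a fixed kernel on a two-dimensional domain. Both let the design use the observations, so their results are consistent with ours. Theorem 4.2(b) is a counterpart for the number of events.

Open-loop bounds can be used in sequential problems if the algorithm controls the sampling and keeps it independent of the relevant noise. This is the principle of the layered bandit algorithms of Auer (2002) and Valko et al. (2013). Hu & Simchi-Levi (2026, Section 2) review further elimination methods, including one by Takeno et al. based on Gaussian data thinning. In contrast, our bounds hold for unknown loops that react to every prediction.

### A.2. Reuse of Holdout Data

Our proof uses ideas from adaptive data analysis. Dwork et al. (2015) and Blum & Hardt (2015) show that a holdout set stays valid if its influence on the analyst has a short description. Updating a public model only after a detected mistake is the basis of private multiplicative weights (Hardt & Rothblum, 2010). Our corrections are perceptron steps, analyzed with the usual distance potential (Novikoff, 1962). The construction (5) is known as data thinning (Rasines & Young, 2023; Neufeld et al., 2024).

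For general statistical queries, adaptivity has a polynomial cost (Steinke & Ullman, 2015). There, the correlations between the errors of different queries are unknown to the learner, whereas in regression they are given by the weights. For Gaussian queries, Wang et al. (2016) obtain errors of order $T^{1/4}$ using an attack with a single adaptive step, which has no effect on a learner that retains an independent copy of the data. To our knowledge, the chain of corrected experts and the inequality (12) between neighboring links are new.

### A.3. Event-Triggered and Selective Sampling

Triggering GP updates by an error bound is proposed by Umlauft & Hirche (2020) and combined with real-time regression by Lederer et al. (2021). The task in Section 4.1 is a version of "knows what it knows" learning (Li et al., 2011). For linear functions, Cesa-Bianchi et al. (2009) achieve $\tilde{\mathcal O}(d/\varepsilon^2)$ measurements on input sequences fixed in advance. For adaptive inputs, the best bound we are aware of is $\tilde{\mathcal O}(d^2/\varepsilon^2)$, which follows from (1). Theorems 4.1 and 4.2 close this gap for both kinds of adaptivity.

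## B. Proofs and Other Theoretical Results

We first prove the aggregation theorem, which we repeat for convenience. All other upper bounds are derived from it.

### B.1. Error Bound for the Chain

Let $\zeta_j=(\xi_j,\xi_{j+1})\in\mathbb R^{2N}$ be the noise of the two experts at link $j$ over the whole run. We give a correction at query $t$ the cost $\ell_t$, and we denote the total cost of all corrections at link $j$ by $m_j$. Note that either $m_j=0$ or $m_j\ge\ell_1$. We set $m_L=0$.

**Lemma B.1.** *Every link performs finitely many corrections, and its final correction vector satisfies*

$$\|\zeta_j\|^2-\|\zeta_j+c_j\|^2\ge10\bar R^2m_j . \tag{10}$$

*Proof.* By (3), we have $\kappa_t\|v_{t,j}\|^2\le1$ and

$$\big|D_{t,j}-\langle v_{t,j},\zeta_j+c_j\rangle\big|=\frac{|b_{t,j}-b_{t,j+1}|}{\eta_t}\le2 .$$

Immediately before a correction, $|D_{t,j}|>3$, and therefore $\operatorname{sign}(D_{t,j})\langle v_{t,j},\zeta_j+c_j\rangle\ge1$. The correction thus decreases $\|\zeta_j+c_j\|^2$ by at least

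$$2\kappa_t-\kappa_t^2\|v_{t,j}\|^2\ge\kappa_t=10\bar R^2\ell_t .$$

Summing over the corrections proves (10). Since the squared norm is nonnegative, their number is finite. $\square$

This argument is deterministic. It applies to any link that follows step 2 of Algorithm 1, whatever values are published.

**Theorem 3.1.** *Under Assumption 3.1, Algorithm 1 satisfies $|\hat\mu_t-a_t|\le3L\eta_t$ for all $t$ with probability at least $1-\delta$. Query $t$ requires $\mathcal O(L+\sum_j\|w_{t,j}\|_0)$ arithmetic operations.*

*Proof.* We bound the cost of the first link, show that the cost decays along the chain, and then use the last expert as an unexposed reference.

*Step 1: the first link.* An $\bar R$-sub-Gaussian variable $\xi$ satisfies $\mathbb E[\exp(\xi^2/(4\bar R^2))]\le\sqrt2$. Conditioning successively on the past gives $\mathbb E[\exp(\|\zeta_1\|^2/(4\bar R^2))]\le2^N$. By Markov's inequality, $\|\zeta_1\|^2\le4\bar R^2(N\log2+\ell_1)$ with probability at least $1-\delta/3$. On this event, (10) yields

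$$m_1\le\tfrac25(N\log2+\ell_1)<N\ell_1 . \tag{11}$$

*Step 2: neighboring links.* Fix $j\in\{2,\dots,L-1\}$ and let $J=\{j-1,j,j+1\}\cap\{1,\dots,L-1\}$. These are all links that use expert $j$ or expert $j+1$.

A *record* $\pi$ is a finite list of triples $(t,i,\varsigma)\in\mathbb N\times J\times\{\pm1\}$. Its cost $|\pi|$ is the sum of $\ell_t$ over its triples. Since $6\sum_{t\ge1}e^{-\ell_t}\le1/2$, summing over the length of the list gives $\sum_\pi e^{-|\pi|}\le2$.

For each record $\pi$, we define a *replay* with the same $\omega$ and the same variables $U_{i,j}$. It differs from the actual run in one respect. At query $t$, the links in $J$ do not evaluate their discrepancies. Instead, they execute $c_i\leftarrow c_i-\varsigma\kappa_tv_{t,i}$ for every triple $(t,i,\varsigma)$ in $\pi$. Let $c_j^\pi$ and $\zeta_j^\pi$ be the final correction vector and the noise at link $j$ in this replay.

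Let $\mathcal G$ be the $\sigma$-algebra generated by $\omega$ and the uniform variables of all experts except $j$ and $j+1$. In a replay, no link uses the predictions of these two experts. The published value (4) does not use them either, because $j\ge2$. By induction over the steps, all published values, visible quantities and correction vectors of the replay are $\mathcal G$-measurable.

Given $\mathcal G$, the vector $c_j^\pi$ is therefore fixed, and $\zeta_j^\pi$ has independent $\bar R$-sub-Gaussian entries. Consequently,

$$\Lambda^\pi=\exp\Big(\frac{\|\zeta_j^\pi\|^2-\|\zeta_j^\pi+c_j^\pi\|^2}{2\bar R^2}\Big)=\exp\Big(-\frac{\langle\zeta_j^\pi,c_j^\pi\rangle}{\bar R^2}-\frac{\|c_j^\pi\|^2}{2\bar R^2}\Big)$$

has expectation at most one. Markov's inequality applied to $\sum_\pi e^{-|\pi|}\Lambda^\pi$ shows that, with probability at least $1-\delta/(3L)$,

$$\log\Lambda^\pi\le|\pi|+\log(6L/\delta)\le|\pi|+\ell_1\qquad\text{for all records }\pi .$$

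Now let $\pi$ list the corrections that the links in $J$ perform in the actual run. This list is finite by Lemma B.1, and its replay coincides with the actual run. Its cost is $m_{j-1}+m_j+m_{j+1}$, while (10) gives $\log\Lambda^\pi\ge5m_j$. By a union bound over $j$, with probability at least $1-\delta/3$,

$$5m_j\le m_{j-1}+m_j+m_{j+1}+\ell_1\qquad\text{for } j=2,\dots,L-1 . \tag{12}$$

*Step 3: geometric decay.* We show by downward induction that (12) implies $m_j\le m_{j-1}/2$ for $j=L-1,\dots,2$. We have $m_{j+1}\le m_j$, either because $m_L=0$ or by the induction hypothesis. If $m_j=0$, the claim is trivial. Otherwise $\ell_1\le m_j$, and (12) gives $5m_j\le m_{j-1}+3m_j$, as required.

Together with (11), this yields $m_{L-1}<2^{2-L}N\ell_1\le\ell_1$, and hence $m_{L-1}=0$.

*Step 4: the last expert.* Consider the modified run in which link $L-1$ never corrects. Its published values and visible quantities do not depend on the uniform variables of expert $L$. Conditioning on all other randomness and using (3), we see that in this run

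$$|\langle w_{t,L},\xi_L\rangle|\le\eta_t\quad\text{for all }t,$$

except with probability at most $\sum_t2e^{-\beta_t/2}\le\delta/3$.

If $m_{L-1}=0$, the modified run coincides with the actual run. Thus, with probability at least $1-\delta$, the actual run satisfies $|r_{t,L}-a_t|\le2\eta_t$ for all $t$. The differences $r_{t,j}-r_{t,j+1}$ telescope, so (4) can be written as

$$\hat\mu_t=r_{t,L}+\eta_t\sum_{j=1}^{L-1}D_{t,j},$$

where the discrepancies are evaluated after the corrections. Since $|D_{t,j}|\le3$, we obtain $|\hat\mu_t-a_t|\le(2+3(L-1))\eta_t\le3L\eta_t$.

*Complexity.* A correction reduces $|D_{t,j}|$ by $\kappa_t\|v_{t,j}\|^2\le1$ without changing its sign. If $|D_{t,j}|>3$, then $v_{t,j}\neq0$, and the while loop performs exactly $\lceil(|D_{t,j}|-3)/(\kappa_t\|v_{t,j}\|^2)\rceil$ identical corrections. They can be executed as one update on the support of $v_{t,j}$. $\square$

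### B.2. Error Bounds for Gaussian Process Experts

To verify (3), we use a standard decomposition of the posterior variance, see, e.g., Vakili et al. (2021a).

**Lemma B.2.** *Let $f_{\mathbb D}$ be the vector of values of $f$ at the inputs in $\mathbb D$. Under Assumption 2.1,*

$$|f(x)-\langle w_{\mathbb D}(x),f_{\mathbb D}\rangle|\le B\sigma_{\mathbb D}(x),\qquad R\|w_{\mathbb D}(x)\|\le\sigma_{\mathbb D}(x).$$

*Proof.* Write $w=w_{\mathbb D}(x)$, and let $x^{(i)}$ be the inputs in $\mathbb D$. Expanding the squares gives

$$\sigma_{\mathbb D}^2(x)=\Big\|k(x,\cdot)-\sum_iw_ik(x^{(i)},\cdot)\Big\|_k^2+R^2\|w\|^2 .$$

Both claims follow from this identity, the reproducing property and the Cauchy–Schwarz inequality. $\square$

*Proof of Theorem 3.2.* The noise terms in (5) are jointly Gaussian with covariances $R^2+LR^2(\mathbf 1_{j=j'}-1/L)=LR^2\mathbf 1_{j=j'}$. Hence, they are independent $\mathcal N(0,\bar R^2)$ variables.

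We include the randomness of the distributed GP in $\omega$. All experts then share the visible weights $w_t=\sum_mp_m(x_t)w_{\mathbb D_m}(x_t)$, padded with zeros. Let $a_t$ be their common prediction from noise-free targets, so that $b_{t,j}=0$. Lemma B.2 and the triangle inequality give $R\|w_t\|\le s(x_t)$ and $|f(x_t)-a_t|\le Bs(x_t)$. The first inequality implies (3). The second, combined with Theorem 3.1, proves (6). $\square$

*Proof of Theorem 3.3.* The expert that receives a measurement is determined by the inputs, so it is visible. Let $g_{i,j}$ be the quantile function of the noise at the $i$-th measured input if expert $j$ receives this measurement, and let $g_{i,j}=0$ otherwise. The variables $U_{i,1},\dots,U_{i,L}$ are independent of everything before measurement $i$, so this construction has the law specified by Assumption 2.2. With $a_t=f(x_t)$, Lemma B.2 implies (3), and Theorem 3.1 proves the claim. $\square$

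*Proof of Corollary 3.1.* We have $\sigma_{\mathbb D}(x)=\|V^{-1/2}k(x,\cdot)\|_k$, where

$$V=I+R^{-2}\sum_ik(x^{(i)},\cdot)\otimes k(x^{(i)},\cdot),\qquad I\preceq V\preceq(1+N/R^2)I .$$

Therefore, $s_n$ is 1-Lipschitz with respect to $d_k$, and $s_n(x)\ge R/\sqrt{R^2+N}$ if $k(x,x)=1$. There are at most $T$ queries. If $z$ is the net point closest to $x$, then (6) and $B\le\rho_T$ give

$$|f(x)-\hat\mu^{(n)}(x)|\le B\tau+\rho_Ts_n(z)\le\rho_T(s_n(x)+2\tau).\qquad\square$$

### B.3. Number of Events

The upper bound relies on the usual relation between posterior variances and the information gain.

**Lemma B.3.** *Let $s^{(i)}$ be the width of a chained GP at the $i$-th measured input, immediately before the measurement. Then, for $n\le N$,*

$$\sum_{i=1}^n\log\big(1+(s^{(i)})^2/R^2\big)\le2q\gamma_N .$$

*Proof.* Adding an input $x$ to a data set $\mathbb D$ multiplies $\det(I+K/R^2)$ by $1+\sigma_{\mathbb D}^2(x)/R^2$. In both constructions, $s^{(i)}$ is the posterior standard deviation of the data set that receives the input. There are $q$ sets of inputs, and each has log-determinant at most $2\gamma_N$. $\square$

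*Proof of Theorem 4.1.* Every measurement triggered by (7) contributes more than

$$\log\Big(1+\frac{\varepsilon^2}{R^2\rho_T^2}\Big)\ge\frac{\varepsilon^2}{2R^2\rho_T^2}$$

to the sum in Lemma B.3. By (8), $N$ measurements would contribute more than $2q\gamma_N$, which is impossible. This holds for arbitrary published values.

The trigger depends only on the inputs, so it can be regarded as part of the loop in Assumption 2.3. At each query, $\rho_ts(x_t)\le\rho_Ts(x_t)\le\varepsilon$, and (6) concludes the proof. $\square$

*Proof of Theorem 4.2.* (a) Present $z_1,\dots,z_m$ as the first inputs, and consider the run up to the $m$-th prediction. Under $f=0$, some $z_i$ is measured at most $N/m$ times in expectation. By the chain rule, the Kullback–Leibler divergence between the laws of the run under $f=0$ and $f=h_i$ is at most $9\varepsilon^2N/(2mR^2)$.

The event $|\hat\mu_i|\le\varepsilon$ has probability at least $3/4$ under the first law and at most $1/4$ under the second. By Pinsker's inequality, the divergence is at least $1/2$, which proves the claim.

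(b) Let $f(x)=\langle\theta,x\rangle$ with $\theta\sim\mathcal N(0,I/(10d))$. Denote by $\mathcal N(\bar\theta_t,\Sigma_t)$ the Bayesian linear regression posterior computed from the measurements before round $t$. Then

$$\operatorname{tr}\Sigma_t^{-1}\le Q:=10d^2+N/R^2 .$$

Draw $t^*$ uniformly from $\{1,\dots,T\}$ and an independent uniform sign $\varsigma$. In round $t$, present $x_t=z_t/\|z_t\|$. For $t\ne t^*$, the vector $z_t$ is a fresh sample from $\mathcal N(0,\Sigma_t)$. For $t=t^*$, set $z_t=\varsigma(\theta-\bar\theta_t)$.

Before round $t^*$, the inputs depend on $\theta$ only through the measurements. Hence, given $t^*$ and the past, $\theta-\bar\theta_{t^*}$ has law $\mathcal N(0,\Sigma_{t^*})$. By symmetry, $z_{t^*}$ has the same law and is independent of $\varsigma$.

Up to and including the presentation of $x_{t^*}$, the learner's view thus has the same law as in a run where every $z_t$ is a fresh sample. That run is independent of $t^*$ and contains at most $N$ rounds with measurements. So the learner measures in round $t^*$ with probability at most $N/T\le0.1$.

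If the learner does not measure in this round, its prediction is independent of $\varsigma$, while

$$f(x_{t^*})=\langle\bar\theta_{t^*},x_{t^*}\rangle+\varsigma\|z_{t^*}\| .$$

Its error is then at least $\|z_{t^*}\|$ with conditional probability at least $1/2$.

Let $G_1,\dots,G_d$ be the standardized coordinates of $z_{t^*}$ in an eigenbasis of $\Sigma_{t^*}$. The Cauchy–Schwarz inequality gives $\sum_i|G_i|\le\|z_{t^*}\|\sqrt Q$. Since $P(|G_i|\le0.1)\le0.08$, Markov's inequality shows that more than half of the $|G_i|$ exceed $0.1$ with probability at least $0.84$. In that case, $\|z_{t^*}\|>d/(20\sqrt Q)$.

The error therefore exceeds $d/(20\sqrt Q)$ with probability at least $(0.84-0.1)/2=0.37$. As $P(\|\theta\|>1)\le0.1$, there is a fixed $\theta$ with $\|\theta\|\le1$ for which this probability exceeds $1/4$. Hence, $\varepsilon>d/(20\sqrt Q)$, which implies the claim. $\square$

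### B.4. Safe Event-Triggered Learning Control

*Proof of Theorem 4.3.* We stop the system if it reaches the boundary of $\mathbb X$, and we first allow arbitrary published values. The anchors are $\tau/2$-separated, so there are at most $T$ queries, and $\hat\mu$ takes finitely many values. The speed of the state is therefore bounded. Since the state travels at least a distance $\tau/2$ between two switches, the switching times do not accumulate.

The trajectory is thus well defined, and each new anchor is a function of the earlier published values. Theorem 4.1 applies. It bounds the number of measurements and shows that, with probability at least $1-\delta$, the stored prediction at every anchor has error at most $\varepsilon$.

The state is always within distance $\tau$ of the active anchor. On this event, we therefore have $|f(x(t))-\hat\mu|\le\varepsilon+L_f\tau=2\varepsilon$ until the stopping time. Variation of constants in (9) gives $\|e(t)\|\le\bar e(t)$ up to and including that time. By assumption, such states lie in the interior of $\mathbb X$, so the system is never stopped. $\square$

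### B.5. Optimistic Decision Making with Reactive Contexts

The error bounds also apply to kernelized contextual bandits. In round $n\le N$, a set $\mathbb A_n\subset\mathbb X$ of at most $M$ actions is offered. This set may depend on $f$, on the seed and on all earlier actions. With $T=NM$, the learner queries a chained GP at every action, plays a maximizer $x^{(n)}$ of $\hat\mu+\rho_Ts$, and measures there.

**Corollary B.1.** *With probability at least $1-\delta$,*

$$\sum_{n=1}^N\Big(\max_{x\in\mathbb A_n}f(x)-f(x^{(n)})\Big)\le2\rho_T\sqrt{\frac{2qN\gamma_N}{\log(1+R^{-2})}}=\tilde{\mathcal O}\big(\sqrt{N\gamma_N}\big).$$

*Proof.* The choice of the action uses only published values and widths, so Assumption 2.3 holds. On the event (6), the regret in round $n$ is at most $2\rho_Ts^{(n)}$. For $s\le1$, concavity of the logarithm gives $s^2\log(1+R^{-2})\le\log(1+s^2/R^2)$. The claim follows from Lemma B.3 and the Cauchy–Schwarz inequality. $\square$

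Up to logarithms, this is the rate obtained by Valko et al. (2013) for contexts fixed in advance. For contexts that react to the actions, (1) gives only $\tilde{\mathcal O}(\gamma_N\sqrt N)$.
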